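\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,tikz}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\XX}{\mathcal{X}}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The sparse super resolution limit as a function of the source density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For point sources on a line, super resolution is well-conditioned in the sense of the \textit{Cram\'er-Rao lower bound} once their separation exceeds the \textit{Abbe limit}. In the plane, Hockmann proved the same above the \textit{Rayleigh limit}, which is $22\%$ larger, and the hexagonal packing shows that at least $15\%$ are needed. Few samples are that crowded. We therefore ask how the limit depends on the density $\varrho$, the number of sources per squared separation, averaged over windows of any fixed size. We prove that it lies between $1+\varrho/24$ and $1+\varrho/3$ times the Abbe limit. This improves the Rayleigh limit up to $57\%$ of the close packing density. The linear term is invisible on lattices, where the excess is quadratic in $\varrho$. It is produced by rows of sources that cross.
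\end{abstract}

\section{Introduction}

In sparse super resolution (SR), the nodes and weights of a measure $\sum_{t\in Y}\alpha_t\delta_t$ have to be estimated from noisy Fourier coefficients with frequencies of length at most $n$. Ferreira Da Costa and Mitra \cite{FM} proposed to measure the difficulty of this task by the \textit{Cram\'er-Rao} (CR) lower bound. If $q$ denotes the separation of the nodes, Hockmann \cite{H} showed that SR is well-conditioned in this sense above the Abbe limit $nq=1$ on the line, and above the Rayleigh limit $nq=j_{1,1}/\pi\approx1.2197$ in the plane. The Abbe limit does not suffice in the plane: Chen and Moitra \cite{CM} found hexagonal configurations which are unstable for all $nq<\sqrt{4/3}\approx1.1547$.

These configurations pack the plane as tightly as the separation allows. In microscopy, on the other hand, emitters often sit on filaments or in small aggregates, so that they have close neighbours although their overall density is low. It is then natural to ask how much of the excess over the Abbe limit has to be paid at a given density.

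We are not aware of earlier work on this question. Estimates by minorant functions, e.g.\,\cite{H,KNS} and the recent weighted version \cite{GFL}, use the nodes only through their separation. The results in \cite{Li,DB} take local geometry into account, but they address the decay of singular values for clusters and not the position of the threshold. Sampling theory describes univariate stability by a density \cite{Beu,Kah}. In several variables, however, Landau's density condition \cite{Lan} is only necessary, and no condition on the density alone is sufficient, cf.\,\cite{OU}.

\subsection{Contributions and outline of the paper}

Our main result, Theorem~\ref{thm:main}, says that the excess over the Abbe limit is proportional to the density, up to a factor of $8$. Its upper bound follows from Proposition~\ref{prop:density}, an inequality between separation, density and spectral gap which holds for multipoles of any order. Its lower bound comes from an explicit grid of crossing rows.

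Section~\ref{sec:main} has three parts. Subsection~\ref{sub:CR} states the results and reduces them to Proposition~\ref{prop:density}. Subsection~\ref{sub:weights} introduces the singular weights which take over the role of the admissible functions in \cite{H}, and Subsection~\ref{sub:proof} contains the proof of the proposition.

The model for Proposition~\ref{prop:density} is Reider's theorem \cite{Rei}, by which a failure of interpolation on a projective surface is caused by a curve. We also borrow the use of singular weights from \cite{Bom,Dem}, the counting of jets degree by degree from \cite{Nak,KL}, weak limits from Beurling \cite{Beu}, and the comparison of dimensions from Landau \cite{Lan}.

\subsection{Notation}

We write $\T=\R/\Z$, and $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set. For a matrix $A$ we put $\sigma_{\min}(A)=\min_{|u|=1}|Au|$. The Fourier transform is $\hat F(\xi)=\int F(x)\e^{-2\pi\ii x\cdot\xi}\dd x$, and its support is the \textit{spectrum} of $F$. The open disc of radius $r$ about the origin is $B_r$. The space $PW_R$ consists of all $F\in L^2(\R^2)$ with spectrum in $\overline{B_R}$. Such $F$ are entire and satisfy $|F(z)|\le C\e^{2\pi R|\im z|}$ on $\C^2$. Constants $C$ may change from line to line.

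A set is \textit{separated} if distinct points have distance at least $1$. For $\varrho,L>0$, the class $\XX(\varrho,L)$ consists of all separated sets in $\R^2$ with at most $\varrho L^2$ points in every open axis-parallel square of side $L$. The hexagonal packing has density $2/\sqrt3$, and we only consider $\varrho\le2/\sqrt3$.

\section{Main results}\label{sec:main}

\subsection{Cram\'er-Rao lower bound at prescribed density}\label{sub:CR}

Let $Y\subset\T^2$ be finite. Suppose that the Fourier coefficients with $k\in\Z^2$, $|k|\le n$, are observed in white complex Gaussian noise of variance $\delta^2$. Define the confluent block Vandermonde matrix $\GG$ by
\[
 (\GG u)_k=\sum_{t\in Y}\bigl(u_{0,t}-2\pi\ii\,(k_1u_{1,t}+k_2u_{2,t})\bigr)\e^{-2\pi\ii k\cdot t},\qquad |k|\le n.
\]
By \cite[Subsec.\,2.1]{H}, the Fisher information matrix $J$ for weights and nodes satisfies
\[
 \lambda_{\min}(J)\ge\delta^{-2}\min\bigl(1,\min_t|\alpha_t|^2\bigr)\,\sigma_{\min}^2(\GG),
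\]
with equality for unit weights. As the CR bound is $J^{-1}$, the condition can be defined through $\GG$.

\begin{definition}[Condition at density $\varrho$, refinement of {\cite[Def.\,2.3]{H}}]\label{def:cond}
SR is \textit{well-conditioned at} $(\tilde q,\varrho)$ if for every $L>0$ there is $c>0$ such that
\begin{equation}\label{eq:cond}
 n^{-2}\sigma_{\min}^2(\GG)\ge c\qquad\text{for all $n$ and $Y$ with }\ \frac{n}{\tilde q}\,(Y+\Z^2)\in\XX(\varrho,L).
\end{equation}
The \textit{resolution limit} $q^*(\varrho)$ is the infimum of these $\tilde q$.
\end{definition}

Thus the nodes have separation at least $q=\tilde q/n$, and on average there are at most $\varrho$ of them per area $q^2$. Since $L$ is arbitrary, the configurations may contain close packed patches of any fixed size and bands of any fixed width.

\begin{thm}[Linear density law]\label{thm:main}
For $0<\varrho\le2/\sqrt3$, SR is well-conditioned at $(\tilde q,\varrho)$ if $\tilde q\ge1+\varrho/3$, and it is not if $\tilde q<1+\varrho/24$. In particular,
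\[
 1+\frac{\varrho}{24}\le q^*(\varrho)\le1+\frac{\varrho}{3}.
\]
As $\varrho\to0$, all limit points of $(q^*(\varrho)-1)/\varrho$ lie in $\bigl[\frac{3-2\sqrt2}{4},\frac1\pi\bigr]$.
\end{thm}

The upper bound is smaller than the Rayleigh limit for $\varrho\le0.659$, and smaller than $\sqrt{4/3}$ for $\varrho\le0.464$. At higher densities than $0.66$ the bound of \cite{H} is better. We do not determine the exact slope at zero, and the constant $c$ in \eqref{eq:cond} is obtained by compactness.

For the proof we pass from the matrix $\GG$ to distributions in the plane.

\begin{definition}[Combs]
A \textit{comb of order} $m$ on a separated set $X$ is a tempered distribution
\[
 \mu(F)=\sum_{x\in X}\mu_x(F),\qquad \mu_x(F)=\sum_{\beta_1+\beta_2\le m}c_{x,\beta}\,\partial^\beta F(x),
\]
where the norms $|\mu_x|:=|(c_{x,\beta})_\beta|$ grow at most polynomially. We put $\|\mu\|^2=\sum_x|\mu_x|^2$. The comb \textit{has gap} $r$ if $\hat\mu=0$ on $B_r$.
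\end{definition}

Two standard facts will be used repeatedly.

\textit{Windows.} For every $\eta>0$ there is a Schwartz function $V$ with spectrum in $B_\eta$ and $V(x)=1+O(|x|^{m+1})$ at the origin.\footnote{Take $V_0$ with such a spectrum and $V_0(0)\ne0$, and multiply it by a Taylor polynomial of $1/V_0$.} If $\mu$ has gap $r$ and $t\in X$, then $V(\cdot-t)\mu$ is a comb with gap $r-\eta$ and rapidly decreasing coefficients. It satisfies
\begin{equation}\label{eq:window}
 (V(\cdot-t)\mu)_t=\mu_t,\qquad |(V(\cdot-t)\mu)_x|\le C_V(1+|x-t|)^{-3}|\mu_x|.
\end{equation}

\textit{Weak limits.} Every sequence of separated sets $X_j$ has a subsequence which converges locally, point by point, to a separated set $X$. The class $\XX(\varrho,L)$ is closed under these limits. If combs $\mu^j$ on $X_j$ obey a common polynomial bound, a further subsequence converges, coefficientwise and as tempered distributions, to a comb on $X$. The limit is nonzero if $0\in X_j$ and $\inf_j|\mu^j_0|>0$.

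\begin{lemma}[Condition and spectral gaps]\label{lem:transfer}
Consider nonzero combs of order one on sets from $\XX(\varrho,L)$. If none of them has gap $\tilde q$, then \eqref{eq:cond} holds for some $c>0$. If one of them has a gap $r>\tilde q$, then \eqref{eq:cond} fails for every $c>0$.
\end{lemma}

\begin{proof}
Let $h=\tilde q/n$ and $X=h^{-1}(Y+\Z^2)\in\XX(\varrho,L)$. Then $h\le1$. To a vector $u\neq0$ we associate the periodic comb with
\[
 \mu_x(F)=u_{0,t}F(x)+h^{-1}\bigl(u_{1,t}\partial_1F(x)+u_{2,t}\partial_2F(x)\bigr),\qquad hx\in t+\Z^2.
\]
The part of its Fourier series with frequencies in $\overline{B_{\tilde q}}$ is $g(x)=h^2\sum_{|k|\le n}(\GG u)_k\e^{2\pi\ii hk\cdot x}$. On a period cell $Q$ we have $\int_Q|g|^2=h^2|\GG u|^2$ and $\sum_{x\in X\cap Q}|\mu_x|^2\ge|u|^2$.

Suppose that \eqref{eq:cond} fails for every $c$. For each $j\in\N$ we then find $n,Y,u$ with $jh^2|\GG u|^2\le|u|^2$. Let $w(x)=(1+|x|)^{-3}$. Since $\sum_{x_0\in X}w(x-x_0)$ is bounded by an absolute constant, periodicity gives
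\[
 \sum_{x_0\in X\cap Q}\Bigl[\sum_{x\in X}|\mu_x|^2w(x-x_0)+j\int_{\R^2}|g(x)|^2w(x-x_0)\dd x\Bigr]\le C\sum_{x_0\in X\cap Q}|\mu_{x_0}|^2 .
\]
Hence for some $x_0$ the bracket, which is positive, is at most $C|\mu_{x_0}|^2$. Translate $x_0$ to the origin and normalise $|\mu_0|=1$. Then $|\mu_x|^2\le C/w(x)$. Moreover, $|\mu(F)|=|\int gF|\le C_Fj^{-1/2}$ for every Schwartz function $F$ with spectrum in $B_{\tilde q}$. A weak limit for $j\to\infty$ is a nonzero comb with gap $\tilde q$.

Conversely, let $\mu$ have gap $r>\tilde q$ and $\mu_{x_0}\ne0$. We multiply $\mu$ by a window and by an affine function. In this way we can assume that its coefficients decrease rapidly, that its gap still exceeds $\tilde q$, and that the coefficient $a$ of $F(x_0)$ is nonzero. Given $\eta>0$, the restriction $\mu'$ of $\mu$ to a large finite set $X'\ni x_0$ satisfies $|\hat\mu'|\le\eta$ on $\overline{B_{\tilde q}}$. For large $n$, the set $Y=hX'$ is allowed in \eqref{eq:cond}. The vector $u$ formed from the coefficients of $\mu'$ as above has $(\GG u)_k=\hat\mu'(hk)$ and $|u|\ge|a|$. Thus $n^{-2}\sigma_{\min}^2(\GG)\le9\eta^2/|a|^2$.
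\end{proof}

The next statement is the main technical result. It shows that a gap beyond the univariate value $(m+1)/2$ requires a proportional density.

\begin{proposition}[Density needed for a gap]\label{prop:density}
Let $m\ge0$, $M=m+1$ and $0<\varepsilon<1$. If a set from $\XX(\varrho,L)$ carries a nonzero comb of order $m$ with gap $(M+\varepsilon)/2$, then
\begin{equation}\label{eq:density}
 \varrho\ge\frac{\pi\varepsilon}{2}\cdot\frac{(M+\varepsilon)^2}{M^2+(2M+1)\varepsilon}.
\end{equation}
\end{proposition}

\begin{proof}
See Subsection~\ref{sub:proof}.
\end{proof}

For the opposite direction we use the set in Figure~\ref{fig:grid}. At a crossing, the horizontal and the vertical row can use opposite point masses which cancel. So each row gains a parameter although there is no source.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.5]
\foreach \s in {0,1,2}{
 \draw[gray] (-0.4,3.414*\s)--(7.23,3.414*\s);
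 \draw[gray] (3.414*\s,-0.4)--(3.414*\s,7.23);
 \foreach \w in {0,1}{\foreach \x in {0.707,1.707,2.707}{
  \fill (\x+3.414*\w,3.414*\s) circle (4pt);
  \fill (3.414*\s,\x+3.414*\w) circle (4pt);}}}
\end{tikzpicture}
\caption{The set from Proposition~\ref{prop:grid} for $p=3$. The four nodes next to a crossing form a unit square.}
\label{fig:grid}
\end{figure}

\begin{proposition}[Crossing rows]\label{prop:grid}
For an integer $p\ge1$ let $\ell=p-1+\sqrt2$, $\varrho_p=2p/\ell^2$ and $r_p=\sqrt{(2p+1)^2+1}/(2\ell)$. Some set from $\XX(\varrho_p,\ell)$ carries a nonzero comb of order one with gap $r_p$.
\end{proposition}

\begin{proof}
Put $a_i=i+1/\sqrt2$ for $0\le i<p$, and let
\[
 A=\{a_0,\dots,a_{p-1}\}+\ell\Z,\qquad X=(A\times\ell\Z)\cup(\ell\Z\times A).
\]
The sets $A$ and $\ell\Z$ are separated and have distance $1/\sqrt2$ from each other, so $X$ is separated. It has $2p$ points per period square, hence $X\in\XX(\varrho_p,\ell)$.

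The function
\[
 f(z)=\Bigl(\sin\frac{\pi z}{\ell}\ \prod_{i=0}^{p-1}\sin^2\frac{\pi(z-a_i)}{\ell}\Bigr)^{-1}
\]
satisfies $f(z+\ell)=-f(z)$. Define a distribution on $\R$ by $\nu(F)=\sum_x\operatorname{Res}_x(fF)$, where $F$ is replaced by its first order Taylor polynomial at the pole $x$. It is antiperiodic, so its spectrum lies in $(\Z+\frac12)/\ell$. Its Fourier coefficient at such a frequency $\xi$ is $1/\ell$ times the sum of the residues of the periodic function $f(z)\e^{-2\pi\ii\xi z}$ in a period strip. We have $f(z)=O(\e^{-(2p+1)\pi|\im z|/\ell})$ as $|\im z|\to\infty$, so this sum vanishes for $|\xi|<(2p+1)/(2\ell)$.

Let $\omega=\sum_{i\in\Z}(-1)^i\delta_{i\ell}$, whose spectrum is $(\Z+\frac12)/\ell$. The poles of $f$ on $\ell\Z$ are simple. Hence $\nu=c\,\omega+\nu'$ with a constant $c$ and a first order distribution $\nu'\ne0$ on $A$. Consider
\[
 \mu=\nu\otimes\omega-\omega\otimes\nu=\nu'\otimes\omega-\omega\otimes\nu'.
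\]
The second expression shows that $\mu$ is a nonzero comb of order one on $X$. The first one shows that it has gap $r_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $M=2$, the last factor in \eqref{eq:density} is at least $24/25$, because
\[
 25(2+\varepsilon)^2-24(4+5\varepsilon)=(5\varepsilon-2)^2.
\]
A nonzero comb of order one with gap $1+\varrho/3$ corresponds to $\varepsilon=2\varrho/3<1$. It would give $\varrho\ge\frac{8\pi}{25}\varrho>\varrho$. By Lemma~\ref{lem:transfer}, SR is therefore well-conditioned for $\tilde q\ge1+\varrho/3$. The same factor tends to $1$ as $\varepsilon\to0$, which yields the asymptotic constant $1/\pi$.

Let $\gamma=3-2\sqrt2$, so that $\gamma/4>1/24$. By Lemma~\ref{lem:transfer} and Proposition~\ref{prop:grid}, it remains to find $p$ with $\varrho_p\le\varrho$ and $r_p\ge1+\gamma\varrho/4$. For $\varrho\ge1$ we take $p=1$, where $\varrho_1=1$ and $r_1=\sqrt5/2$. Otherwise let $p\ge2$ be minimal with $\varrho_p\le\varrho$. Then $\varrho<\varrho_{p-1}\le2/(p-\gamma)$. From $2\ell=2p+1-\gamma$ we get
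\[
 r_p-1\ge\frac{1}{2\ell}\Bigl(\gamma+\frac1{4p+3}\Bigr)\ge\frac{\gamma}{2(p-\gamma)}\ge\frac{\gamma\varrho}{4}.
\]
The middle inequality is equivalent to $\frac{p-\gamma}{4p+3}\ge\gamma(2-\sqrt2)$, where the left side exceeds $0.16$ and the right side is below $0.11$.
\end{proof}

Lattices, which provide the examples in \cite{CM,H}, suggest a different answer. By the next statement, none of them is extremal for $\varrho<1/3$.

\begin{proposition}[Lattices]
A nonzero comb of order one on a separated lattice $\Lambda\subset\R^2$ of density $\varrho\le1/2$ has no gap larger than $\sqrt{1+\varrho^2/4}\le1+\varrho^2/8$.
\end{proposition}

\begin{proof}
Let $s\ge1$ be the length of a shortest vector, so that $s^2\varrho\le2/\sqrt3$. The dual lattice $\Lambda^*$ lies on parallel lines at distance $1/s$, with spacing $s\varrho$ on each. Given a point of the plane, the nearest line contains two points of $\Lambda^*$ at squared distance at most $\frac1{4s^2}+s^2\varrho^2<1$. The second nearest line contains one at squared distance at most $s^{-2}+s^2\varrho^2/4\le1+\varrho^2/4$. So for $r>\sqrt{1+\varrho^2/4}$ every coset of $\Lambda^*$ has three affinely independent points in $B_r$. A comb on $\Lambda$ has $\hat\mu=f_0+\xi_1f_1+\xi_2f_2$ with $\Lambda^*$-periodic distributions $f_i$. If it has gap $r$, then near every point the $f_i$ solve a homogeneous linear system with a smooth invertible matrix. Hence they vanish.
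\end{proof}

\subsection{Singular weights}\label{sub:weights}

We need a plurisubharmonic (psh) function with a logarithmic pole at every node which grows almost as slowly as $\log|\sin\pi z|$ does in one variable. It comes from a minorant of high order, similar to the extremal functions in \cite{GIT}.

\begin{lemma}[Weight with an isolated pole]\label{lem:weight}
Let $X\subset\R^2$ be separated, $x_0\in X$ and $\eta>0$. There is a psh function $\psi$ on $\C^2$ such that
\begin{enumerate}
\item[(i)] $\psi(z)\le2\pi(\frac12+\eta)|\im z|+C$ on $\C^2$,
\item[(ii)] $\psi(z)\le\log|z-x|+O(1)$ near each $x\in X$,
\item[(iii)] $\psi(z)=\log|z-x_0|+O(1)$ near $x_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We regard $X$ as a subset of $\R^3$, where radial integrals are elementary. For an integer $K\ge2$ put $\kappa=2K-2$ and
\[
 w(s)=\bigl((K+1)^2-s^2\bigr)\Bigl(\frac{\sin\pi s}{s\prod_{i=1}^K(s^2-i^2)}\Bigr)^2 .
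\]
This is an even entire function of exponential type $2\pi$ which is $O(|s|^{-4K})$ on $\R$. Let $P,\tilde P$ be polynomials on $\R^3$ of degree at most $\kappa$. Then $w(|\xi|)P(\xi)\overline{\tilde P(\xi)}$ is integrable. By the Paley-Wiener theorem its Fourier transform is supported in the closed unit ball, and by continuity it vanishes on the unit sphere as well. For a finite sum $\hat\mu(\xi)=\sum_{x\in X}P_x(\xi)\e^{-2\pi\ii x\cdot\xi}$ with $\deg P_x\le\kappa$ we conclude
\[
 C\int_{|\xi|\le K+1}|\hat\mu|^2\dd\xi\ge\int_{\R^3}w(|\xi|)|\hat\mu|^2\dd\xi=\sum_{x\in X}\int_{\R^3}w(|\xi|)|P_x|^2\dd\xi .
\]
The function $A_P(s)=\int_{|\theta|=1}|P(s\theta)|^2\dd\theta$ is an even polynomial. Hence $s^2w(s)A_P(s)$ has type $2\pi$ and is $O(s^{-2})$. Poisson summation gives
\[
 \int_{\R^3}w(|\xi|)|P|^2\dd\xi=\frac12\int_\R s^2w(s)A_P(s)\dd s=\sum_{i=1}^Ki^2w(i)A_P(i).
\]
Here all $w(i)$ are positive. If the sum is zero, then $P$ has $2K>\kappa$ zeros on every line through the origin, so $P=0$. The quadratic form is thus positive definite, and the coefficients of $P_{x_0}$ are bounded by a constant times the $L^2$ norm of $\hat\mu$ on the ball $|\xi|\le K+1$.

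By the Hahn-Banach theorem, there is for every polynomial $P$ an $L^2$ function on this ball whose Fourier transform $F$ satisfies $\mu(F)=\mu_{x_0}(P)$ for all these $\mu$. So the Taylor polynomial of $F$ of degree $\kappa$ agrees with that of $P$ at $x_0$ and vanishes on $X\setminus\{x_0\}$. Restricting to the plane, we obtain entire functions $F_1,F_2$ on $\C^2$ with
\[
 |F_i(z)|\le C\e^{2\pi(K+1)|\im z|},\qquad F_i(z)=(z-x_0)_i^\kappa+O(|z-x_0|^{\kappa+1}),
\]
which vanish to order greater than $\kappa$ at the other points of $X$. Then $\psi=\frac1{2\kappa}\log(|F_1|^2+|F_2|^2)$ has the three properties once $(K+1)/\kappa\le\frac12+\eta$.
\end{proof}

We combine this weight with H\"ormander's theorem \cite[Thm.\,4.4.2]{Hor}: if $\varphi$ is psh on $\C^2$ and $f$ is a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2\e^{-\varphi}<\infty$, then $\bar\partial v=f$ has a solution with $\int|v|^2\e^{-\varphi}(1+|z|^2)^{-2}<\infty$. The outcome is that a bandlimited function which vanishes to high order on the support of a comb with a gap has a multiple tangent at each point of that support.

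\begin{lemma}[Multiple tangents]\label{lem:tangent}
Let $\mu\ne0$ be a comb of order $m$ with gap $r$ and support $S$. Let $F\in PW_R$ vanish to order at least $\lambda\ge1$ on $S$, and let $a$ be a real number with
\begin{equation}\label{eq:a}
 a>\frac Rr,\qquad 2r+\frac{\lambda-2R}{a}>m+2 .
\end{equation}
Then at every $x_0\in S$, the homogeneous part $H$ of degree $\lambda$ of the Taylor series of $F$ is zero or has a complex linear factor of multiplicity at least $a$.
\end{lemma}

\begin{proof}
Suppose that $H\ne0$ and that the largest multiplicity of its linear factors is $b<a$. Then $H$ vanishes to order at most $b$ at each point of the unit sphere of $\C^2$. As $s\to0$, the functions $s^{-\lambda}F(x_0+sz)$ converge to $H(z)$ locally uniformly with all derivatives. Hence $F$ vanishes to order at most $b$ at each point of $U\setminus\{x_0\}$, where $U\subset\C^2$ is some ball about $x_0$ of radius less than $1/2$. Near such a point and in suitable coordinates, the Weierstrass preparation theorem gives $|F|\ge c\prod_i|z_2-\zeta_i(z_1)|$ with at most $b$ factors. Since $2b/a<2$, H\"older's inequality in $z_2$ shows that $|F|^{-2/a}$ is locally integrable on $U\setminus\{x_0\}$.

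By \eqref{eq:a}, we can choose $\theta>0$ slightly below $2(r-R/a)$ and then $\eta>0$ such that
\[
 \frac\lambda a+\theta\ge m+2,\qquad r':=\frac Ra+\theta\Bigl(\frac12+\eta\Bigr)<r .
\]
Take $\psi$ from Lemma~\ref{lem:weight} for the set $S$ and put $\Phi=\frac1a\log|F|+\theta\psi$. This function is psh and satisfies
\[
 \Phi(z)\le2\pi r'|\im z|+C\ \text{ on }\C^2,\qquad \Phi(z)\le(m+2)\log|z-x|+O(1)\ \text{ near each }x\in S.
\]
After shrinking $U$, property (iii) shows that $\e^{-2\Phi}$ is locally integrable on $U\setminus\{x_0\}$.

Choose a polynomial $P$ with $\mu_{x_0}(P)\ne0$, and $\chi\in C_c^\infty(U)$ with $\chi=1$ near $x_0$. Let $v$ be H\"ormander's solution for $\varphi=2\Phi$ and $f=P\,\bar\partial\chi$. Near each $x\in S$ it is holomorphic and $|v|^2|z-x|^{-2m-4}$ is integrable. In four real dimensions this forces $v$ to vanish to order at least $m+1$ at $x$. The entire function $G=\chi P-v$ therefore has
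\[
 \mu_{x_0}(G)=\mu_{x_0}(P),\qquad \mu_x(G)=0\quad\text{for }x\ne x_0 .
\]
The integral bound and the mean value inequality give $|G(z)|\le C(1+|z|)^2\e^{2\pi r'|\im z|}$. By the Paley-Wiener-Schwartz theorem, the spectrum of $G$ lies in $\overline{B_{r'}}$. For a window $V$ with spectrum in $B_{r-r'}$, the product $GV(\cdot-x_0)$ is a Schwartz function with spectrum in $B_r$. This leads to the contradiction $0=\mu(GV(\cdot-x_0))=\mu_{x_0}(P)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:density}}\label{sub:proof}

Two more lemmas are needed. Forms with a multiple factor have few parameters, and the first lemma uses this to determine a function in $PW_R$ by few conditions per node.

\begin{lemma}[Uniqueness from few conditions]\label{lem:unique}
Let $M=m+1$, $0<\varepsilon<1$ and $r=(M+\varepsilon)/2$. For every $R\ge1$ there is a family $\mathcal D_R$ of differential operators with constant coefficients, of size
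\begin{equation}\label{eq:count}
 |\mathcal D_R|\le\frac{R^2}{2r^2}\Bigl(2M+1+\frac{M^2}{\varepsilon}\Bigr)+O_{m,\varepsilon}(R),
\end{equation}
with the following property. If $X$ carries a nonzero comb of order $m$ with gap $r$, and if $F\in PW_R$ satisfies $DF=0$ on $X$ for all $D\in\mathcal D_R$, then $F=0$.
\end{lemma}

\begin{proof}
Put $\lambda_0=(M+1)R/r$ and $a(\lambda)=(\lambda-2R)/(1-\varepsilon)$. Then
\begin{equation}\label{eq:slope}
 a(\lambda_0)=\frac Rr,\qquad \lambda-a(\lambda)=\frac{MR}{r}-\frac{\varepsilon}{1-\varepsilon}(\lambda-\lambda_0).
\end{equation}
A linear functional of the homogeneous Taylor part of degree $\lambda$ is a differential operator with constant coefficients. We select such functionals for each integer $\lambda\ge0$.

If $\lambda\le\lambda_0$, we take all $\lambda+1$ coefficients. If $\lambda>\lambda_0$, let $Z_\lambda$ be the set of nonzero binary forms of degree $\lambda$ with a linear factor of multiplicity at least $b=\lceil a(\lambda)\rceil$. For $a(\lambda)>\lambda$ this set is empty and we take no functional. Otherwise its projectivisation is the image of $\mathbb P^1\times\mathbb P^{\lambda-b}$ under $(l,P)\mapsto l^bP$, which is a projective variety of dimension at most $\lambda-b+1$. The intersection of $\lambda-b+2$ generic hyperplanes misses it. We take the corresponding functionals, so that their common kernel contains no element of $Z_\lambda$. By \eqref{eq:slope}, the total number of functionals is at most
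\[
 \frac{\lambda_0^2}{2}+\frac{1-\varepsilon}{2\varepsilon}\Bigl(\frac{MR}r\Bigr)^2+O_{m,\varepsilon}(R),
\]
which is \eqref{eq:count}.

Suppose that $F\ne0$ satisfies all conditions on $X$. Let $\lambda$ be its least order of vanishing on the support of the comb, and let $H\ne0$ be its Taylor part of degree $\lambda$ at a point where this order is attained. The functionals of degree $\lambda$ annihilate $H$, so $\lambda>\lambda_0$ and $H\notin Z_\lambda$. On the other hand, every $a$ in the nonempty interval $(R/r,a(\lambda))$ satisfies \eqref{eq:a}, because $2r+(1-\varepsilon)=m+2$. Letting $a$ tend to $a(\lambda)$ in Lemma~\ref{lem:tangent}, we get $H\in Z_\lambda$, a contradiction.
\end{proof}

We would like to compare $\varrho|\mathcal D_R|$ with $\pi R^2$, the dimension of $PW_R$ per unit area. Uniqueness on a single set does not justify this, because it carries no stability. The second lemma provides finite sets in which a positive proportion of the nodes can serve as centres for weak limits.

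\begin{lemma}[A positive proportion of centres]\label{lem:centres}
Let $X$ carry a nonzero comb of order $m$ with a gap larger than $r$. Then there are nonempty finite sets $G_j\subset X_j\subset X$ with $\inf_j|G_j|/|X_j|>0$ and the following property. For any $x_j\in G_j$, every weak limit of a subsequence of $X_j-x_j$ carries a nonzero comb of order $m$ with gap $r$.
\end{lemma}

\begin{proof}
After multiplication by a window, the given comb $\mu$ has rapidly decreasing coefficients and gap $r+\eta$ for some $\eta>0$. For each integer $j\ge2$ there is $\tau_j>0$ such that the finite sets
\[
 S_j=\{x:|\mu_x|\ge\tau_j\},\qquad X_j=\{x:|\mu_x|\ge\tau_j/j\}
\]
satisfy $0<|X_j|\le2|S_j|$. Indeed, otherwise there would be at least $2^i$ points with $|\mu_x|\ge j^{-i}\max_t|\mu_t|$ for every $i$, which contradicts the rapid decrease.

Fix a window $V$ with spectrum in $B_\eta$. By Schur's test there is $T_0$ such that the matrix $(C_V(1+|t-t'|)^{-3})_{t\ne t'}$ with zero diagonal has norm at most $1/2$ on every set with mutual distances at least $T_0$. Let $S_j'$ be a maximal subset of $S_j$ of this kind. Then $|S_j'|\ge4c|X_j|$ with some $c>0$ independent of $j$. For $u\in\C^{S_j'}$, the comb
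\[
 \nu^u=\sum_{t\in S_j'}u_tV(\cdot-t)\mu
\]
has gap $r$. From \eqref{eq:window} and Schur's test we obtain
\[
 \|\nu^u\|\ge\frac{\tau_j}{2}|u|,\qquad \bigl\|\nu^u|_{X\setminus X_j}\bigr\|\le\frac{C\tau_j}{j}|u| .
\]
So these combs form a space $E_j$ of dimension $|S_j'|$, and each unit vector of $E_j$ has norm at most $2C/j$ outside $X_j$.

Let $d=\binom{m+2}{2}$ be the number of coefficients per node. Put $\kappa_x=\sum_i|\nu^i_x|^2$ for an orthonormal basis $(\nu^i)$ of $E_j$. This is the trace of a $d\times d$ diagonal block of the orthogonal projection onto $E_j$. Hence $\kappa_x\le d$, and some unit vector $\nu\in E_j$ has $|\nu_x|^2\ge\kappa_x/d$. After discarding finitely many $j$,
\[
 \sum_{x\in X_j}\kappa_x\ge\tfrac12\dim E_j\ge2c|X_j| .
\]
Therefore $G_j=\{x\in X_j:\kappa_x\ge c\}$ has at least $c|X_j|/d$ elements.

Given $x_j\in G_j$, choose unit vectors of $E_j$ whose coefficient at $x_j$ has squared norm at least $c/d$, and translate them by $-x_j$. Every weak limit of these combs is nonzero and has gap $r$. Their parts outside $X_j-x_j$ tend to zero, so the limit is carried by the limit of $X_j-x_j$.
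\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
The right side of \eqref{eq:density} is continuous in $\varepsilon$. We may thus decrease $\varepsilon$ slightly and assume that the gap is larger than $r=(M+\varepsilon)/2$. Take $G_j\subset X_j$ from Lemma~\ref{lem:centres}, and let $X_j(T)$ be the set of points of $X_j$ within distance $T$ of $G_j$. Along a subsequence, the limits
\[
 p(T)=\lim_j\frac{|X_j(T)|}{|X_j|},\qquad T\in\N,
\]
exist. They increase to some $p\in(0,1]$. Choose $T_j\to\infty$ so slowly that $|X_j(T_j)|/|X_j|\to p$.

Fix $R\ge1$. Let $W_j$ be the closed subspace of all $F\in PW_R$ with $DF=0$ on $X_j(T_j)$ for every $D\in\mathcal D_R$, and put
\[
 K_j(x)=\sup\{|F(x)|^2:F\in W_j,\ \|F\|_{L^2}\le1\},\qquad x\in\R^2 .
\]
The reproducing kernel of $PW_R$ equals $\pi R^2$ on the diagonal. Hence $\pi R^2-K_j=\sum_i|f_i|^2$ for an orthonormal basis $(f_i)$ of $W_j^\perp$. This function is nonnegative, and
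\begin{equation}\label{eq:trace}
 \int_{\R^2}(\pi R^2-K_j)\dd x=\dim W_j^\perp\le|\mathcal D_R|\,|X_j(T_j)| .
\end{equation}

Fix $T\in\N$, and let $\Omega_j$ be the union of the open axis-parallel squares of side $L$ centred at the points of $X_j(T)$. Every point of the plane lies in at most $\varrho L^2$ of these squares. So the area of $\Omega_j$ is at least $|X_j(T)|/\varrho$.

We claim that $\sup_{\Omega_j}K_j\to0$. Otherwise there are, along a subsequence, unit vectors $F_j\in W_j$ and points $x_j\in G_j$ such that $|F_j|\ge c>0$ somewhere within distance $T+L$ of $x_j$. Along a further subsequence, $F_j(\cdot+x_j)$ converges weakly in $PW_R$, and hence locally uniformly on $\C^2$, to some $F\ne0$. We may also assume that $X_j-x_j$ converges to a set $X_\infty$. Since $T_j\to\infty$, we have $DF=0$ on $X_\infty$ for all $D\in\mathcal D_R$. By Lemma~\ref{lem:centres}, the set $X_\infty$ carries a nonzero comb of order $m$ with gap $r$. This contradicts Lemma~\ref{lem:unique} and proves the claim.

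Restricting the integral in \eqref{eq:trace} to $\Omega_j$, we find
\[
 \bigl(\pi R^2-o(1)\bigr)\frac{|X_j(T)|}{\varrho}\le|\mathcal D_R|\,|X_j(T_j)| .
\]
Divide by $|X_j|$, and let first $j\to\infty$ and then $T\to\infty$. As $p>0$, this gives $\pi R^2\le\varrho|\mathcal D_R|$. Finally, $R\to\infty$ in \eqref{eq:count} yields
\[
 2\pi r^2\le\varrho\Bigl(2M+1+\frac{M^2}{\varepsilon}\Bigr),
\]
which is \eqref{eq:density}.
\end{proof}

\end{document}
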